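# SINGLE-INDEX CONDITIONAL DENSITIES FOR TIME SERIES WITH MANY LAGS: A COMPUTATIONAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive density of a time series is often modelled through one linear index of its last $d$ values. We ask how long a single trajectory must be for that index to be found when $d$ is large. We consider stationary single-index autoregressions with conditional mean zero, a fixed bounded link that is smooth in a strong Fourier sense, and limited feedback through the conditional variance. The orientation is spread over the lags, as a typical random vector is. Let $k$ be the generative exponent of the link. Up to logarithmic factors, $d$ observations are necessary and sufficient when computation is unrestricted, and $d^{\max(1,k/2)}$ observations suffice for a polynomial-time estimator that knows $k$ but not the link. The main result is a matching lower bound. For $k\ge3$ and a Gaussian prior on the orientation, no statistic of polylogarithmic coordinate degree separates the trajectory from independent noise until its length reaches $d^{k/2}$, again up to logarithmic factors. Every $k$ occurs. The lower bound is unconditional for this class of statistics. For general polynomial-time algorithms it is evidence of hardness, not a proof.

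## 1 Introduction

A series can be unpredictable in mean while its volatility, skewness or tails depend strongly on the past (Hansen 1994). Forecasting it calls for the whole conditional density of $Z_t$ given $X_t=(Z_{t-1},\dots,Z_{t-d})^T$. To avoid smoothing in $d$ dimensions, Hall and Yao (2005), Fan et al (2009) and Rosemarin (2012) replace $X_t$ by one index $\theta^TX_t$. Rosemarin proves that, for strong mixing data and fixed $d$, not knowing the orientation $\theta$ costs nothing to first order. The intended application is to high-dimensional time series. The orientation is computed by a local search, which starts from an oversmoothed likelihood in order to avoid local maxima.

Theory for fixed $d$ does not tell us whether the curse of dimensionality has been removed or has moved into the search for $\theta$. For independent observations with Gaussian covariates, Damian, Pillaud-Vivien, Lee and Bruna (2024) answered this question. They attach an integer $k$, the generative exponent, to the law of the response given the index. About $d$ observations determine $\theta$, but low-degree and statistical query algorithms need about $d^{k/2}$. Damian, Lee and Bruna (2025) treat several indices, and Joshi et al (2025) treat spherically symmetric covariates.

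Those results do not apply to an autoregression. There, $n$ covariate vectors contain only about $n$ numbers. Every response becomes a covariate, so the law of the covariates is non-Gaussian, depends on $\theta$, and has no closed form. The memory is at least $d$, so thinning to nearly independent observations loses a factor $d$. Nor is the answer obvious, since dependence can remove a computational barrier: Cornacchia, Mikulincer and Mossel (2026) show this for juntas observed along a random walk.

Results for a single trajectory include efficient algorithms for a known monotone link (Foster, Rakhlin and Sarkar 2020) and risk bounds that leave computation aside (Ziemann, Sandberg and Matni 2022). Sharan et al (2018) obtain conditional hardness of prediction for specially constructed hidden Markov models. We know of no earlier result that locates the computational threshold of a single-index autoregression.

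This paper makes two contributions. Both concern bounded smooth links with conditional mean zero and limited variance feedback, and orientations with no dominant lag. The precise conditions are in Sections 2 and 3.

First, we show that overlap and feedback cost at most logarithmic factors. Least squares recovers $\theta$ from a trajectory only $(\log d)^8$ times longer than one lag window. A polynomial-time spectral estimator recovers it from about $d^{\max(1,k/2)}$ observations.

Second, we show that they do not remove the barrier. Let $k\ge3$ and draw $\theta$ from a Gaussian prior. Until about $d^{k/2}$ observations have been made, the series looks like independent noise to every statistic of low coordinate degree. Thus a series can have a single-index predictive density, be learnable in principle from about $d$ observations, and still pass all low-degree tests for Gaussian white noise over $d^{100}$ observations.

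The proof of the lower bound has two parts. A Fourier expansion, run backwards in time, shows that low-degree statistics see only a short truncation of the likelihood ratio. The second moment of the truncation is then bounded by treating the observations that are fed back as complex variables.

Section 2 describes the model and the estimators. Section 3 gives the assumptions and theorems, and Section 4 discusses implementation and examples. The theorems are proved in Appendix A, using lemmas proved in Appendix B.

## 2 Model and Estimation

Let $p(dz|u)$ be a Markov kernel on $\mathbb R$, called the link. It does not change with $d$. We observe $Z_1,\dots,Z_n$ from the stationary process with

$$Z_t\mid\mathcal F_{t-1}\sim p(\cdot\,|U_t),\qquad U_t=\theta^TX_t=\sum_{j=1}^d\theta_jZ_{t-j},\tag{1}$$

where $\mathcal F_t=\sigma(Z_s:s\le t)$. Its law is $P_\theta$. Let $N$ be standard normal and put $\mu(dz)=E\,p(dz|N)$. Under $P_0$ the $Z_t$ are independent with law $\mu$. We write

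$$p(dz|u)=\{1+\psi(z,u)\}\,\mu(dz),$$

so that $\int\psi(z,u)\mu(dz)=0$ and $E\psi(z,N)=0$. Let $H_j$ be the monic Hermite polynomials. Following Damian et al (2024), the *generative exponent* is

$$k=\min\{j\ge1:\ z\mapsto E[\psi(z,N)H_j(N)]\text{ is not }\mu\text{-a.e. zero}\}.$$

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a finite sequence $v$, let $\|v\|_*=\sup_\omega|\sum_jv_je^{ij\omega}|$. This is the norm of convolution by $v$ on $\ell^2$. The parameter space $\Theta_d$ consists of the $\theta\in\mathbb R^d$ with

$$\max\Big\{\big||\theta|-1\big|,\ \|\theta\|_\infty,\ \max_{h\ge1}\Big|\sum_j\theta_j\theta_{j+h}\Big|\Big\}\le d^{-1/3},\qquad\sum_j\theta_j^4\le\frac4d,\qquad\|\theta\|_*\le\log d.$$

For the prior $\pi=N(0,I_d/d)$, standard Gaussian tail bounds give $\pi(\Theta_d)\to1$. Rosemarin (2012) fixes the sign of $\theta$ by requiring $\theta_1\ge c$. No such constant is available on $\Theta_d$, and we estimate $\theta$ up to sign.

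Fix a measurable $T:\mathbb R\to[-1,1]$, and put

$$g(u)=\int T(z)\,p(dz|u),\qquad\lambda=E[g(N)H_k(N)].$$

The first estimator is a least squares estimator in the manner of Ichimura (1993). Let $\widetilde\theta$ minimise

$$\mathcal C(\vartheta,h)=\frac1{n-d}\sum_{t=d+1}^n\{T(Z_t)-h(\vartheta^TX_t)\}^2\tag{2}$$

jointly over $\vartheta\in\Theta_d$ and $K$-Lipschitz functions $h:\mathbb R\to[-1,1]$.

The second estimator is spectral. For a set $I$ of lags, write $X_{t,I}=\prod_{i\in I}Z_{t-i}$ and $\theta_I=\prod_{i\in I}\theta_i$. Let $n'=\lfloor n/3\rfloor$. For $|I|=k$, let $\widehat\tau^{(1)}_I$ and $\widehat\tau^{(2)}_I$ be the averages of $T(Z_t)X_{t,I}$ over $d<t\le d+n'$ and over $n-n'<t\le n$. Define the $d\times d$ matrix

$$\widehat W_{ij}=\sum_{|J|=k-1,\ i,j\notin J}\widehat\tau^{(1)}_{J\cup\{i\}}\,\widehat\tau^{(2)}_{J\cup\{j\}},\tag{3}$$

and let $\widehat\theta$ be its leading left singular vector. This is tensor unfolding (Montanari and Richard 2014), in a two-sample form close to the U-statistic of Damian, Lee and Bruna (2025). What is new is its analysis under (1).

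## 3 Asymptotic Results

All limits are as $d\to\infty$. We use the following assumptions.

**(A1)** The law $\mu$ is sub-Gaussian with variance one, $\inf(1+\psi)>0$, and $\psi$ is not a.e. zero.

**(A2)** $\psi(z,u)=\int e^{i\omega u}b(z,\omega)\,\nu(d\omega)$, where $|b|\le1$ and $\nu$ is a measure with $\int e^{a|\omega|}d\nu<\infty$ for some $a>0$.

**(A3)** $\int z\,p(dz|u)=0$ for all $u$. Moreover $q:=\int|\widehat\eta|\,d\nu<1$, where $\widehat\eta(\omega)=\int z^2b(z,\omega)\mu(dz)$.

**(A4)** $\lambda\neq0$.

By (A1), $k$ is finite and the chain $X_t$ satisfies Doeblin's condition in $d$ steps. Hence (1) has a unique stationary solution for every $\theta$, and it is geometrically strong mixing. By (A2), $g$ is Lipschitz and $1+|\psi|\le B:=1+\nu(\mathbb R)$. The conditional variance of $Z_t$ is $1+\eta(U_t)$, where

$$\eta(u)=\int e^{i\omega u}\,\widehat\eta(\omega)\,\nu(d\omega).$$

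Thus (A3) limits the feedback through the variance, which is at most 2. If the past affects only the shape of the density, then $q=0$, however strong that effect is. Condition (A4) concerns the choice of $T$, and Section 4 shows how to meet it without knowing the link. We make no claim for a nonconstant conditional mean or an unbounded volatility function.

The first theorem gives the sample size when computation is free.

**Theorem 1** *Let (A1)-(A4) hold, let $K$ be a constant at least as large as the Lipschitz constant of $g$, and let $n\ge d(\log d)^8$. Then, uniformly over $\theta\in\Theta_d$,*

$$|\widetilde\theta^T\theta|\to_p1\qquad\text{and}\qquad\min\mathcal C\to_p\operatorname{Var}_\mu T-\operatorname{Var}g(N).$$

*Under $P_0$, $\min\mathcal C\to_p\operatorname{Var}_\mu T$.*

Since $\operatorname{Var}g(N)>0$, this also gives a consistent test of $P_0$. The order $d$ is necessary. The sample has density at most $B^n$ with respect to $P_0$. So if $\theta\sim\pi$, any unit-vector estimator $\bar\theta$ has $|\bar\theta^T\theta|\ge1/2$ with probability at most $2B^ne^{-d/8}$.

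For a random matrix $R$, write $\|R\|_{(p)}=(E\|R\|^p)^{1/p}$.

**Theorem 2** *Let (A1)-(A4) hold, and put $\kappa=\max(1,k/2)$ and $p=4\lceil\log d\rceil$. There is a constant $C_k$ such that, if $n\ge d^\kappa(\log d)^{C_k}$, then uniformly over $\theta\in\Theta_d$,*

$$\Big\|\widehat W-\frac{\lambda^2}{(k-1)!}\,\theta\theta^T\Big\|_{(p)}\to0,\qquad\text{and hence}\qquad|\widehat\theta^T\theta|\to_p1.$$

*Under $P_0$, $\|\widehat W\|_{(p)}\to0$.*

For $k\le2$ the two sample sizes agree up to logarithms. For $k\ge3$ we measure the gap between them by the low-degree method (Hopkins 2018, Kunisky, Wein and Bandeira 2019), in its coordinate form (Kunisky 2024). A statistic has *degree at most $D$* if it is a sum of functions in $L^2(P_0)$, each depending on at most $D$ of the observations. This includes all polynomials of degree $D$ in bounded transformations of the individual observations. Let $\bar E$ denote expectation when $\theta\sim\pi$ and the data follow $P_\theta$.

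**Theorem 3** *Let (A1)-(A3) hold with $k\ge3$. Suppose that $1\le D\le d^{1/40}$ and*

$$n\,(D\log^2d)^{4k}=o(d^{k/2}).$$

*(i) Uniformly over statistics $f(Z_1,\dots,Z_n)$ of degree at most $D$,*

$$|\bar Ef-E_0f|\le o(1)\,(\operatorname{Var}_0f)^{1/2}.$$

*(ii) Uniformly over $d\times d$ matrices $F$ whose entries are such statistics,*

$$|\bar E\,\theta^TF\theta|\le o(1)\,(E_0\|F\|_F^2)^{1/2}.$$

The statistics may depend on the link. Part (i) concerns testing. Part (ii) says that a low-degree estimate of $\theta\theta^T$, normalised under $P_0$, has vanishing overlap with the truth.

Part (i) also covers forecasting. Suppose that $\int T\,d\mu=0$, and let $f(Z_1,\dots,Z_{n-1})$ have degree below $D$ and $E_0f^2\le1$. Then $\bar E[f\,T(Z_n)]\to0$. In contrast, under (A4) the covariance of $T(Z_n)$ with the true forecast $g(U_n)$ tends to $\operatorname{Var}g(N)>0$.

The exponent $k/2$ is exact within this class of statistics. Let $\ell=\lceil\log d\rceil$ and $f=\operatorname{tr}(\widehat W\widehat W^T)^\ell$, which has degree $O(\log d)$. At the sample size of Theorem 2 we have $(E_0f^2)^{1/2}\le\{o(1)\}^\ell$ and $\bar Ef\ge c^\ell$ for some $c>0$, so (i) fails.

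Low-degree bounds are standard evidence of hardness for polynomial-time algorithms. They do not prove it, and some general conjectures to that effect are false (Buhai et al 2025).

## 4 Implementation and Examples

The matrix (3) can be computed in $O(nd^k+d^{k+1})$ operations. It needs no bandwidth and no starting value.

To meet (A4), take $T(z)=\cos(\alpha z+\beta)$, with $(\alpha,\beta)$ drawn once from a density on $\mathbb R^2$. Then $\lambda=\operatorname{Re}\{e^{i\beta}\zeta(\alpha)\}$, where $\zeta$ is the Fourier transform of the nonzero measure $E[\psi(z,N)H_k(N)]\,\mu(dz)$. Since $\zeta$ is entire, $\lambda\ne0$ almost surely.

We report no simulations, but give three examples. Let

$$h_k(u)=H_k(\sqrt2\,u)\,e^{-u^2/2}.$$

A change of variable shows that, under the standard normal law, $h_k$ is orthogonal to all polynomials of degree below $k$ but not to $H_k$. Its Fourier transform is a polynomial times a Gaussian. Hence each link below satisfies (A1)-(A3) with exponent $k$, for any $k\ge1$ and any small enough constant $\varepsilon>0$.

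**Example 1.** Let $\mu=N(0,1)$ and $\psi(z,u)=\varepsilon(\cos z-e^{-1/2})h_k(u)$. This is a volatility model with conditional variance $1-\varepsilon e^{-1/2}h_k(U_t)$.

**Example 2.** Let $\mu=N(0,1)$ and $\psi(z,u)=\varepsilon h_3(z)h_k(u)$. The conditional mean and variance are constant, and the index drives the skewness.

**Example 3.** Let $Z_t=\pm\sqrt2$ with probability $\{1+\varepsilon h_k(U_t)\}/4$ each, and $Z_t=0$ otherwise. The index determines how likely a move is, and the direction of the move is a fair coin.

In the first two examples, $P_0$ is Gaussian white noise.

## 5 Appendix A - Proofs of the Theorems

Throughout, $d$ is large and $c,C>0$ are constants that do not depend on $d$, $n$, $D$ or $\theta$. Given the past, $Z_t$ is centred and has density at most $B$ with respect to $\mu$. It is therefore conditionally sub-Gaussian with a fixed constant.

Vectors indexed by lags are extended by zero. Let $\theta^{(s)}$ be the sequence $\theta^{(s)}_r=\theta_{s-r}$, so that $U_s=\theta^{(s)}\cdot Z$. For a finite set $S$ of times, put $Z_S=(Z_t)_{t\in S}$ and $\psi_S=\prod_{t\in S}\psi(Z_t,U_t)$.

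**Proof of Theorem 1.** Let $\mathcal N\subset\Theta_d$ be a $1/d$-net with at most $(5d)^d$ points. Moving $\vartheta$ to the nearest point of $\mathcal N$ changes (2) by $O_p(d^{-1/2})$, uniformly in $\vartheta$ and $h$. The main task is to show that, for fixed real $\omega$ and $\beta$, and with $v=\omega\theta+\beta\vartheta$,

$$\max_{\vartheta\in\mathcal N}\Big|\frac1{n-d}\sum_{t=d+1}^ne^{iv^TX_t}-e^{-|v|^2/2}\Big|\to_p0.\tag{4}$$

We have $|v|\le C$, $\|v\|_\infty\le Cd^{-1/3}$, $\sum v_j^4\le C/d$ and $\|v\|_*\le C\log d$. For $d<t\le n$ define

$$\mathcal E_{t,s}=\exp\Big(i\sum_{r\le s}v_{t-r}Z_r+\frac12\sum_{r\le s}v_{t-r}^2\Big).$$

These variables are bounded, $\mathcal E_{t,0}=1$, and $\mathcal E_{t,n}=e^{iv^TX_t+|v|^2/2}$. A Taylor expansion of each increment in $s$ gives

$$\sum_t(\mathcal E_{t,n}-1)=i\sum_{s=1}^nA_sZ_s-\frac12\sum_{s=1}^nA'_s(Z_s^2-1)+O\Big(d^{-1/3}\sum_{s=1}^n(1+|Z_s|^3)\Big),\tag{5}$$

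where $A_s=\sum_tv_{t-s}\mathcal E_{t,s-1}$ and $A'_s=\sum_tv_{t-s}^2\mathcal E_{t,s-1}$ are predictable and $|A_s'|\le C$. The remainder is $o_p(n)$, uniformly in $\vartheta$.

*The first sum.* We claim the pathwise bound

$$\sum_s|A_s|^2\le C(\log d)^6\sum_s(1+Z_s^2).\tag{6}$$

We use a dyadic decomposition of Rademacher-Menshov type. Choose $j_0$ with $d\le2^{j_0}<2d$, and let $s_j$ be the largest multiple of $2^j$ not exceeding $s-1$. Then

$$\mathcal E_{t,s-1}=\mathcal E_{t,s_{j_0}}+\sum_{j<j_0}(\mathcal E_{t,s_j}-\mathcal E_{t,s_{j+1}}).$$

Fix $j<j_0$ and a group of times $s$ that share the value $s_j$. Within the group, the vector $\Delta=(\mathcal E_{t,s_j}-\mathcal E_{t,s_{j+1}})_t$ does not depend on $s$. With $I=(s_{j+1},s_j]$,

$$|\Delta_t|\le C\Big|\sum_{r\in I}v_{t-r}Z_r\Big|+C\sum_{r\in I}v_{t-r}^2,\qquad\text{so}\qquad|\Delta|^2\le C(\log d)^2\sum_{r\in I}(1+Z_r^2).$$

The sum of $|\sum_tv_{t-s}\Delta_t|^2$ over the group is at most $\|v\|_*^2|\Delta|^2$. The intervals $I$ of one level are disjoint, so the level contributes at most $C(\log d)^4\sum(1+Z_r^2)$. At level $j_0$, each of the $O(n/d)$ groups involves at most $3d$ values of $t$ and contributes at most $Cd(\log d)^2$. The triangle inequality over the levels gives (6).

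With probability tending to one, $\sum Z_s^2\le3n$. By (6) and the exponential inequality for sub-Gaussian martingales, the probability that this event holds and $|\sum A_sZ_s|>\epsilon n$ is at most $4\exp\{-c\epsilon^2n/(\log d)^6\}$. A union bound over $\mathcal N$ shows that the first sum in (5) is uniformly $o_p(n)$.

*The second sum.* By Bernstein's inequality for martingales and a union bound, we may replace $Z_s^2-1$ by its conditional mean $\eta(U_s)$. Cut the time axis into intervals $I$ of a fixed length $m$. Within each interval, freeze $\mathcal E_{t,s-1}$ at its first value. The total error is at most $Cmd^{-1/3}\sum(1+|Z_s|)=o_p(n)$.

Let $\eta_I=(\eta(U_s))_{s\in I}$. After freezing, the interval $I$ contributes at most

$$C\sum_t\Big|\sum_{s\in I}v_{t-s}^2\,\eta(U_s)\Big|\le C\sqrt{d+m}\,\Big(\sum_jv_j^4\Big)^{1/2}\|\eta_I\|_*\le C\|\eta_I\|_*.$$

This bound does not depend on $\vartheta$. By Lemma 5 with $r=0$ and the definition of $\Theta_d$, the variables $(U_s)_{s\in I}$ converge in law to independent standard normals. Since $\eta$ is bounded and continuous and $E\eta(N)=0$, Hoeffding's inequality on a grid of $m^2$ frequencies gives $\limsup_dE\|\eta_I\|_*\le C\sqrt{m\log m}$. Letting $m\to\infty$ proves (4).

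*The criterion.* Consider the empirical characteristic function of $(T(Z_t),\vartheta^TX_t)$ at a point $(\alpha,\beta)$. By Azuma's inequality we may replace $e^{i\alpha T(Z_t)}$ by its conditional mean, uniformly over $\mathcal N$. By (A2), that mean is the Fourier transform of a finite measure, evaluated at $U_t$.

Hence (4) and dominated convergence show that the empirical characteristic function approaches that of $(T(Z),N')$, uniformly over $\mathcal N$. Here $(N,N')$ is a standard normal pair with correlation $\rho=\theta^T\vartheta/(|\theta||\vartheta|)$, and $Z$ has law $p(\cdot|N)$ given the pair.

The $L^1$ distance between characteristic functions, with a Gaussian weight, metrises weak convergence, and the limit laws form a compact family. So the convergence also holds uniformly in the bounded Lipschitz metric. It follows that, uniformly in $\vartheta$ and $h$,

$$\mathcal C(\vartheta,h)=\operatorname{Var}_\mu T-\operatorname{Var}g(N)+E\{g(N)-h(N')\}^2+o_p(1).$$

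The last expectation vanishes at $(\theta,g)$. It is always at least $(1-\rho^2)\operatorname{Var}g(N)$, because $\operatorname{Var}E[g(N)|N']\le\rho^2\operatorname{Var}g(N)$. This proves the assertions under $P_\theta$. The same argument with $\psi=0$ and $g$ constant gives the assertion under $P_0$. ■

**Proof of Theorem 2.** *Step 1: the signal.* Let $\tau_I=E[T(Z_t)X_{t,I}]=E[g(U_t)X_{t,I}]$. By (A2), $g(u)=\int e^{i\omega u}\,\widehat g(d\omega)$ for a finite measure $\widehat g$ with an exponential moment. Apply Lemma 5 with $w=\omega\theta^{(t)}$ and integrate over $\omega$. Uniformly over coefficients with $\sum c_I^2\le1$,

$$\sum_Ic_I\tau_I=\int(i\omega)^ke^{-\omega^2|\theta|^2/2}\,\widehat g(d\omega)\sum_Ic_I\theta_I+o(1)=\lambda\sum_Ic_I\theta_I+o(1),$$

since $\lambda=Eg^{(k)}(N)$. Thus $\sum_I(\tau_I-\lambda\theta_I)^2\to0$.

Let $W$ be (3) with $\tau$ in place of both estimates. It is the Gram matrix of the rows of $(\tau_{J\cup\{i\}}1\{i\notin J\})_{i,J}$. Since $\|\theta\|_\infty\to0$, this array is within $o(1)$ of $(\lambda\theta_i\theta_J)_{i,J}$ in Frobenius norm, and $\sum_J\theta_J^2\to1/(k-1)!$. Hence $\|W-\lambda^2\theta\theta^T/(k-1)!\|\to0$. Under $P_0$ we have $W=0$.

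In the rest of this proof, $\lesssim$ hides a constant and a power of $\log d$ that depends only on $k$. It remains to show, under either law, that

$$\|\widehat W-W\|_{(p)}\lesssim\sqrt{d/n}+d^\kappa/n+1/d.\tag{7}$$

*Step 2: separating the lags.* For a set $L$ of lags, put

$$x_t=(Z_{t-i}1\{i\in L\})_{i\le d},\qquad y_t=(X_{t,J}1\{J\cap L=\emptyset\})_{|J|=k-1}.$$

Let $\Gamma=E[T(Z_t)x_ty_t^T]$, and let $\widehat\Gamma_1,\widehat\Gamma_2$ be its two sample versions. By Step 1, $\|\Gamma\|_F\le C$.

Averaging $(\widehat\Gamma_1\widehat\Gamma_2^T-\Gamma\Gamma^T)_{ij}$ over all sets $L$ gives $2^{-k-1}(1+1\{i=j\})(\widehat W-W)_{ij}$. The diagonal part of a matrix has no larger norm than the matrix. So it suffices to prove the bound (7) for $\widehat\Gamma_1\widehat\Gamma_2^T-\Gamma\Gamma^T$, with $L$ fixed.

Cut each of the two subsamples into consecutive blocks of $d$ times, the last possibly shorter. Put $G_b=\sum_{t\in b}\{T(Z_t)x_ty_t^T-\Gamma\}$. With $b$ in the first subsample and $b'$ in the second,

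$$\widehat\Gamma_1\widehat\Gamma_2^T-\Gamma\Gamma^T=\frac1{n'}\sum_bG_b\Gamma^T+\frac1{n'}\sum_{b'}\Gamma G_{b'}^T+\frac1{n'^2}\sum_{b,b'}G_bG_{b'}^T.\tag{8}$$

*Step 3: passing to independent blocks.* Let $M=\lceil\log d\rceil^3$, and colour the blocks periodically with $M+2$ colours. If two blocks have the same colour or lie in different subsamples, the observations they use are at least $Md$ apart. Let $R$ be one of the three terms of (8), restricted to one colour in each subsample. There are $O(M^2)$ such matrices, and they add up to (8).

The quantity $\operatorname{tr}(RR^T)^{p/2}$ is a linear combination, with total absolute weight at most $d^{Cp}$, of products $f$ of at most $2p$ factors of the form $T(Z_t)X_{t,I}-\tau_I$. Each $f$ depends on at most $2p(k+1)$ observations and satisfies $E_0|f|\le(Cp)^{Cp}$.

Group the factors of $f$ by block. By Lemma 4, the conditional mean of a group $f_b$, given the earlier blocks, is within $C^pe^{-cM}E_0|f_b|$ of its mean. We apply this to each group in turn, starting from the last, and bound the other groups by the last assertion of Lemma 4. It follows that replacing the blocks by independent copies changes $E\operatorname{tr}(RR^T)^{p/2}$ by at most $d^{Cp}e^{-cM}\le d^{-p}$.

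If $R'$ is the version of $R$ with independent blocks, then $\|R\|_{(p)}\le e\|R'\|_{(p)}+1/d$.

*Step 4: independent blocks.* Let $\mathbf X_b$ and $\mathbf Y_b$ have columns $x_t$ and $y_t$, $t\in b$. We claim that

$$\|\mathbf X_b\|_{(3p)}\lesssim\sqrt d,\qquad\|\Gamma\mathbf Y_b\|_{(3p)}\lesssim\sqrt d,\qquad\|\mathbf Y_b^T\mathbf Y_{b'}\|_{(3p)}\lesssim d^\kappa.\tag{9}$$

All three bounds follow from Lemma 7(ii).

The matrix $\mathbf X_b$ is linear in at most $2d$ observations. Each coefficient is a 0-1 matrix supported on one diagonal, and so has norm at most one. This gives the first bound.

Each column $\Gamma y_t$ is multilinear, and the squared norms of its coefficients add up to $\|\Gamma\|_F^2$. Bounding the operator norm of $\Gamma\mathbf Y_b$ by its Frobenius norm gives the second bound.

The third bound is trivial for $k=1$. For $k\ge2$, the $(t,t')$ entry is $\sum_J\prod_{j\in J}Z_{t-j}Z_{t'-j}$, with $J$ disjoint from $L$. A monomial in this sum corresponds to exactly one pair consisting of the set $t-J$ and the shift $t'-t$. There are at most $(2d)^k$ such pairs. The coefficient of each monomial is again a 0-1 matrix supported on one diagonal. This proves (9).

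Before centring, $G_b$ equals $\mathbf X_b\operatorname{diag}(T(Z_t))\mathbf Y_b^T$. By (9), with Hölder's inequality for the products and Jensen's inequality for the centring,

$$\|G_b\Gamma^T\|_{(p)}\lesssim d,\qquad\|G_bG_{b'}^T\|_{(p)}\lesssim d^{1+\kappa}.$$

There are $O(n/d)$ blocks. Apply Lemma 7(i) once to each single sum in (8). Apply it twice to the double sum, first in $b$ and then in $b'$. The resulting bounds are $\sqrt{d/n}$ and $d^\kappa/n$, up to logarithms. This proves (7). The statement about $\widehat\theta$ follows by perturbation of a rank-one matrix. ■

**Proof of Theorem 3.** Put $M=D\lceil\log d\rceil^2$, so that $(\log d)^2\le M\le d^{1/30}$. Let $\mathcal T=\{1-Md,\dots,n\}$. The sets $S$ and $S'$ below range over subsets of $\mathcal T$ with fewer than $M$ elements. Write $\|f\|_0=(E_0f^2)^{1/2}$.

*Step 1: truncation.* Let $\Lambda_\theta=\sum_S\psi_S$. A statistic of degree at most $D$ has an orthogonal Hoeffding decomposition $f=\sum_{|A|\le D}f_A(Z_A)$ under $P_0$. Hence $\sum_AE_0|f_A|\le(n+1)^{D/2}\|f\|_0$. If $\|\theta\|_\infty\le d^{-1/3}$, Lemma 4 gives

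$$|E_\theta f-E_0f\Lambda_\theta|\le(Cn)^De^{-cM}\|f\|_0.$$

The remaining $\theta$ have prior probability at most $2d\exp(-d^{1/3}/2)$, and for them the left side is at most $d^{CM}\|f\|_0$. Since $n\le d^{k/2}$,

$$\int(1+|\theta|^2)\,|E_\theta f-E_0f\Lambda_\theta|\,\pi(d\theta)\le d^{-3}\|f\|_0.\tag{10}$$

Put $\Phi_S=\int\psi_S\,\pi(d\theta)$, which is a function of $Z$ alone, with $\Phi_\emptyset=1$. By (10), applied to $f-E_0f$, and the Cauchy-Schwarz inequality, part (i) follows from

$$\sum_{S,S'\ne\emptyset}E_0\Phi_S\Phi_{S'}\to0.\tag{11}$$

*Step 2: averaging over the orientation.* For fixed $Z$ and $\theta\sim\pi$, the vector $(U_t)_{t\in S}$ is Gaussian with covariance $I+\Xi_S$, where

$$\Xi_S=\big(X_s^TX_t/d-1\{s=t\}\big)_{s,t\in S}.$$

Thus $\Phi_S=\Psi_S(Z_S,\Xi_S)$, where $\Psi_S(z,\Xi)$ is the mean of $\prod_{t\in S}\psi(z_t,u_t)$ for $u\sim N(0,I+\Xi)$.

Under the standard normal law, this product is orthogonal to all polynomials in $u$ of degree below $k|S|$, for $\mu$-almost all $z$. By Lemma 6, $\Psi_S(z,\cdot)$ extends holomorphically to complex symmetric matrices, and

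$$|\Psi_S(z,\Xi)|\le2\big(B\|\Xi\|_F^{k/2}\big)^{|S|}\qquad\text{when }\|\Xi\|_F\le1/2.\tag{12}$$

Also $\int\psi(z,u)\mu(dz)=\int z\psi(z,u)\mu(dz)=0$ for every $u$. Therefore

$$\int\Psi_S(z,\Xi)\,z_t^j\,\mu(dz_t)=0\qquad(t\in S,\ j=0,1).\tag{13}$$

If the covariates were exogenous, (13) would make the $\Phi_S$ orthogonal. Here it does not, because $Z_t$ also enters the matrices $\Xi_S$ and $\Xi_{S'}$.

*Step 3: the effect of feedback.* Fix $S$ and $S'$, and let $V$ be their symmetric difference. Put $v=|V|$, $m=|S\cap S'|$ and $\delta=6M^4d^{-1/2}$. We claim that

$$|E_0\Phi_S\Phi_{S'}|\le8\,(B\delta^{k/2})^{2m+v}\,d^{-v/2}+e^{-cM^2}.\tag{14}$$

For $y\in\mathbb C^V$, let $\Xi_S(y)$ be $\Xi_S$ with $Z_V$ replaced by $y$. Let $\mathcal G$ be the event on which both of the following hold:

- Every entry of $\Xi_S(0)$ and $\Xi_{S'}(0)$ has modulus at most $2Md^{-1/2}$.
- Every $Z_t$ with $t\notin V$ that enters $\Xi_S$ or $\Xi_{S'}$ has $|Z_t|\le M$.

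This event does not depend on $Z_V$. The Hanson-Wright inequality (Rudelson and Vershynin 2013) states that a quadratic form with matrix $A$, in independent centred sub-Gaussian variables, deviates from its mean by more than $x$ with probability at most $2\exp\{-c\min(x^2/\|A\|_F^2,\,x/\|A\|)\}$. For our entries, $\|A\|\le1/d$, $\|A\|_F^2\le1/d$, and the mean has modulus at most $2M/d$. Hence $P_0(\mathcal G^c)\le e^{-cM^2}$. Since $|\Phi_S\Phi_{S'}|\le B^{2M}$, the contribution of $\mathcal G^c$ fits into the last term of (14).

Now fix the variables outside $V$, on $\mathcal G$. Let $\varrho=Md^{1/4}$ and suppose that $\|y\|_\infty\le\varrho$. An entry of $\Xi_S(y)$ has at most $2v\le4M$ terms that involve $y$, each of modulus at most $\varrho^2/d$. So every entry has modulus at most $6M^3d^{-1/2}$, and $\|\Xi_S(y)\|_F\le\delta$. The same holds for $S'$. By (12), the function

$$h(z,y)=\Psi_S(z_S,\Xi_S(y))\,\Psi_{S'}(z_{S'},\Xi_{S'}(y))$$

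is holomorphic in $y$ on this polydisc, and is bounded there by $H=4(B\delta^{k/2})^{2m+v}$. Let $h_j(z,y)$ be its homogeneous part of degree $j$ in $y$. Cauchy's estimate gives

$$|h_j(z,y)|\le H\,(\|y\|_\infty/\varrho)^j\qquad\text{for all }y.\tag{15}$$

Suppose that $j<2v$. Every monomial of $h_j$ then has degree 0 or 1 in some $y_t$ with $t\in V$. The argument $z_t$ occurs in exactly one of the two factors of $h$. By (13), the term integrates to zero when we set $y_t=z_t$ and integrate against $\mu$. Thus $h_j(Z,Z_V)$ has conditional mean zero for $j<2v$, and we may subtract these terms from $\Phi_S\Phi_{S'}$.

If $\|Z_V\|_\infty\le M$, then $\Phi_S\Phi_{S'}=h(Z,Z_V)$. By (15), the difference is at most

$$H\sum_{j\ge2v}d^{-j/4}\le2Hd^{-v/2}.$$

If $\|Z_V\|_\infty>M$, the difference is at most $C^M\|Z_V\|_\infty^{4M}$. By the sub-Gaussian tail bound, its expectation over that event is at most $e^{-cM^2}$. This proves (14).

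*Step 4: summation.* Suppose that, for some $t\in V$, the interval $(t,t+d]$ contains no element of $S\cup S'$. Then $Z_t$ enters neither matrix, and $E_0\Phi_S\Phi_{S'}=0$ by (13). In particular, a nonzero term of (11) has the largest element of $S\cup S'$ in $S\cap S'$, so $m\ge1$.

To count the remaining pairs, choose $S\cap S'$ and then list $V$ in decreasing order. Each element of $V$ lies within $d$ steps before one of at most $2M$ times already chosen, and it belongs to one of the two sets. So there are at most $|\mathcal T|^m(4Md)^v$ such pairs with given $m$ and $v$.

There are at most $d^{CM}$ pairs in all, so the terms $e^{-cM^2}$ in (14) add up to $o(1)$. The sum in (11) is therefore at most

$$8\sum_{m\ge1}\big(|\mathcal T|B^2\delta^k\big)^m\sum_{v\ge0}\big(4MB\,d^{1/2}\delta^{k/2}\big)^v+o(1).\tag{16}$$

Since $M\le d^{1/30}$ and $k\ge3$, the ratio of the second series is at most

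$$CM^{2k+1}d^{1/2-k/4}\le Cd^{(32-11k)/60}\to0.$$

The ratio of the first is at most $CnM^{4k}d^{-k/2}+Cd^{(31-11k)/30}$, which tends to zero by the hypothesis on $n$. This proves (11), and with it part (i).

*Step 5: estimation.* Let $X_\circ\sim N(0,I_d)$ be independent of everything else, and let $E_0$ include the average over it. Put

$$\Phi_S^\circ=\int H_2(\theta^TX_\circ)\,\psi_S\,\pi(d\theta).$$

Repeat Steps 2 to 4 with $X_\circ$ added to both Gram matrices, and with $\|X_\circ\|_\infty\le M$ added to $\mathcal G$. The factor $H_2$ raises the order of orthogonality in Lemma 6 by two, which multiplies the main term of (14) by $2\delta^2$. On the exceptional events, use $|\Phi_S^\circ|\le B^M(1+|X_\circ|^2/d)$ and the Cauchy-Schwarz inequality. Allowing empty sets adds only the term $m=v=0$ to (16). Hence

$$\Big\|\sum_S\Phi_S^\circ\Big\|_0^2\le C\delta^2+o(1)\to0.$$

Let $Q=X_\circ^TFX_\circ-\operatorname{tr}F$. The average of $Q\,H_2(\theta^TX_\circ)$ over $X_\circ$ is $2\theta^TF\theta$, and $E_0Q^2\le2E_0\|F\|_F^2$. Applying (10) to each entry of $F$ gives

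$$\Big|\bar E\,\theta^TF\theta-\frac12E_0\Big[Q\sum_S\Phi_S^\circ\Big]\Big|\le d^{-2}(E_0\|F\|_F^2)^{1/2}.$$

The Cauchy-Schwarz inequality now gives (ii). ■

## 6 Appendix B - Technical Lemmas

The first lemma is the main tool. It shows that a function of a few observations sees only a few factors of the likelihood ratio. It also shows that such a function forgets the past at a geometric rate per $d$ steps, and that this rate does not depend on $d$.

**Lemma 4** *Let (A1)-(A3) hold. Suppose that $\|\theta\|_\infty\le d^{-1/3}$ and $1\le D\le M\le d^{1/4}$. Let $f$ be a $P_0$-integrable function of $Z_A$, where $|A|\le D$, and let $t_0\le\min A-Md$. Then, for large $d$,*

$$\Big|E_\theta[f\mid\mathcal F_{t_0}]-\sum_{|S|<M}E_0f\psi_S\Big|\le C^De^{-cM}E_0|f|.$$

*Only sets $S\subset\bigcup_{t\in A}(t-Md,t]$ contribute to the sum. Also $E_\theta[|f|\mid\mathcal F_{t_0}]\le B^DE_0|f|$.*

**Proof.** The last assertion holds because every observation has conditional density at most $B$ with respect to $\mu$. It remains true if the process switches to independent draws from $\mu$ at any fixed time.

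Fix the past up to $t_0$. Let $E'$ denote expectation when the later observations are independent with law $\mu$. Put $t_1=\max A$ and $\psi_t=\psi(Z_t,U_t)$. Then $E_\theta[f|\mathcal F_{t_0}]=E'[f\prod_{t_0<t\le t_1}(1+\psi_t)]$. Grouping the subsets of $(t_0,t_1]$ by their $M$ largest elements gives

$$\prod_{t_0<t\le t_1}(1+\psi_t)=\sum_{|S|<M}\psi_S+\sum_{|S|=M}\psi_S\prod_{t_0<t<\min S}(1+\psi_t).\tag{17}$$

Call $S$ *attached* if every $s\in S$ either lies in $A$ or has another element of $S$ in $(s,s+d]$. If $S$ is not attached, some $Z_s$ occurs only as the first argument of $\psi_s$, and the term has mean zero. This applies to both sums in (17), and also under $E_0$.

Attached sets of size at most $M$ lie in $\bigcup_{t\in A}(t-Md,t]$. If $|S|<M$, then $\psi_S$ involves only times after $t_0$, so $E'f\psi_S=E_0f\psi_S$. It remains to bound the contribution of the second sum in (17).

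Let $|S|=M$. By (A2),

$$\psi_S=\int e^{iw\cdot Z}\prod_{s\in S}b(Z_s,\omega_s)\,\nu(d\omega_s),\qquad w=\sum_{s\in S}\omega_s\theta^{(s)}.$$

Integrate out the $Z_t$ with $t\ge\min S$ and $t\notin A$. Each gives a factor whose modulus is

$$\gamma_t=\Big|\int e^{iw_tz}\mu(dz)\Big|\quad(t\notin S),\qquad\gamma_t=\Big|\int e^{iw_tz}\,b(z,\omega_t)\,\mu(dz)\Big|\quad(t\in S).$$

The other factors in the integrand for $\psi_S$ have modulus at most one. Set $\gamma_t=1$ for $t\in A$. By the first paragraph, the second sum contributes at most $B^D\,\Sigma\,E_0|f|$, where

$$\Sigma=\sum_{|S|=M,\ S\text{ attached}}\ \int\prod_{\min S\le t\le t_1}\gamma_t\ \prod_{s\in S}\nu(d\omega_s).$$

By uniqueness of Fourier transforms, $\int b(z,\omega)\mu(dz)=\int zb(z,\omega)\mu(dz)=0$ for $\nu$-almost all $\omega$. Choose $x>1$ with $xq<1$. By Taylor's theorem, there is a $\xi_0>0$ such that, for $|\xi|\le\xi_0$,

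$$\Big|\int e^{i\xi z}\mu(dz)\Big|+x\int\Big|\int e^{i\xi z}b(z,\omega)\mu(dz)\Big|\,\nu(d\omega)\le1-\frac{1-xq}2\,\xi^2+C|\xi|^3\le1.\tag{18}$$

Consider first the part of $\Sigma$ on which $\|w\|_\infty\le\xi_0$. Generate $S$ and the frequencies by visiting $t=t_1,t_1-1,\dots$. At each time, either skip $t$, or select it and choose $\omega_t$. Stop at the $M$th selection.

The number $w_t$ depends only on selections at times after $t$, so it is known when $t$ is visited. Give each selection an extra weight $x$, and discard a history as soon as $|w_t|>\xi_0$. By (18), the options at a time $t\notin A$ have total weight at most one. At a time $t\in A$ their total weight is at most $1+xB$. The stopped histories therefore have total weight at most $(1+xB)^D$. Each carries the factor $x^M$, so this part of $\Sigma$ is at most $(1+xB)^Dx^{-M}$.

On the remaining part, $\sum_s|\omega_s|>\xi_0d^{1/3}$. There are at most $(DMd)^M$ attached sets, and $\gamma_t\le1$. By the exponential moment in (A2), this part is at most $(CDMd)^M\exp(-a\xi_0d^{1/3})\le e^{-M}$. ■

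The next lemma is an invariance principle. It uses Lindeberg replacement for multilinear polynomials, as in Mossel, O'Donnell and Oleszkiewicz (2010). Here the conditional variances do not match, so the replacement error is not small term by term. It is removed by a contraction argument. For a multilinear polynomial $Q$, let $\|Q\|$ be the Euclidean norm of its coefficients, which may be complex.

**Lemma 5** *Let (A1)-(A3) hold, and fix $0\le r\le k$ and $R>0$. Let $e_r(R)$ be the supremum of*

$$\big|E_\theta[e^{iw\cdot Z}Q(Z)]-e^{-|w|^2/2}Q(iw)\big|$$

*over $\theta\in\Theta_d$, finitely supported real sequences $w$ with $|w|\le R$ and $\|w\|_\infty\le Rd^{-1/3}$, and homogeneous multilinear $Q$ of degree $r$ with $\|Q\|\le1$. Then $e_r(R)\to0$.*

**Proof.** The subtracted term is the value of the expectation for independent standard normal variables. Splitting $Q$ according to its latest variable and using induction on $r$ gives $E|Q(Z)|^2\le2^r\|Q\|^2$. Hence $e_r(R)\le2^{r/2}+1$.

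Put $\bar e_r=\sup_R\limsup_de_r(R)$, and assume that $\bar e_j=0$ for $j<r$. We show that $\bar e_r\le q\,\bar e_r$, which proves the lemma.

Define polynomials in $z_{<s}$ by $Q(z_{<s},x,iw_{>s})=A_s+xA'_s$. By the Cauchy-Schwarz inequality, $\|A_s\|^2\le e^{R^2}$ and $\sum_s\|A'_s\|^2\le re^{R^2}$. The part of $A_s$ of degree $r$ has norm at most one, and $A_s'$ has degree below $r$. Put

$$Q_s=-\tfrac12w_s^2A_s+iw_sA'_s.$$

Then $\sum_s\|Q_s\|\le C_R$ and $\sum_s\|Q_s\|^2\le C_R\|w\|_\infty^2$.

Replace the $Z_s$ by independent standard normals one at a time, starting from the latest. We have

$$E[e^{iw_sZ_s}|\mathcal F_{s-1}]-e^{-w_s^2/2}=-\tfrac12w_s^2\,\eta(U_s)+O(|w_s|^3),$$

$$E[Z_se^{iw_sZ_s}|\mathcal F_{s-1}]-iw_se^{-w_s^2/2}=iw_s\,\eta(U_s)+O(w_s^2).$$

Up to an error of at most $C_R\|w\|_\infty$, the difference to be bounded therefore equals

$$\sum_se^{-|w_{>s}|^2/2}\int\widehat\eta(\omega)\,E_\theta\big[e^{i(w_{<s}+\omega\theta^{(s)})\cdot Z}Q_s(Z)\big]\,\nu(d\omega).\tag{19}$$

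Replace each expectation in (19) by its Gaussian value. A telescoping sum gives $\sum_s\frac12w_s^2e^{-|w_{>s}|^2/2}\le e^{\|w\|_\infty^2/2}$. So the cost of this replacement is at most

$$\int|\widehat\eta(\omega)|\Big\{e^{\|w\|_\infty^2/2}\,e_r(R+2|\omega|)+C_R\sum_{j<r}e_j(R+2|\omega|)\Big\}\,\nu(d\omega).$$

The integrand is bounded. By Fatou's lemma, the upper limit of this cost is at most $q\,\bar e_r$.

It remains to show that the Gaussian version of (19) tends to zero. Let $c_s=w\cdot\theta^{(s)}$. Apart from a factor of modulus at most one, its $s$th term is

$$\int\widehat\eta(\omega)\,e^{-\omega^2|\theta|^2/2-\omega c_s}\,Q_s\big(iw_{<s}+i\omega\theta^{(s)}\big)\,\nu(d\omega).$$

Replacing the exponential by $e^{-\omega^2/2}$ costs at most $C_R(|c_s|+d^{-1/3})\|Q_s\|$. Since $\sum c_s^2\le R^2\|\theta\|_*^2$, these costs add up to at most $C_Rd^{-1/3}\log d$.

For $0\le j<k$, the definition of $k$ gives

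$$\int\widehat\eta(\omega)(i\omega)^je^{-\omega^2/2}\,\nu(d\omega)=E[\eta(N)H_j(N)]=0.$$

As a function of $\omega$, $Q_s(iw_{<s}+i\omega\theta^{(s)})$ is a polynomial of degree at most $r$. So nothing survives unless $r=k$. In that case the surviving terms add up to at most $C\sum_sw_s^2|Q(\theta^{(s)})|$.

The Gram matrix of the tensors $(\theta^{(s)})^{\otimes k}$ is the $k$th entrywise power of the Gram matrix of the $\theta^{(s)}$. By Schur's inequality, its norm is at most $|\theta|^{2k-2}\|\theta\|_*^2$. Hence $\sum_s|Q(\theta^{(s)})|^2\le C(\log d)^2$, and the surviving terms also add up to at most $C_Rd^{-1/3}\log d$. ■

Bounds of the following kind go back to Taqqu (1977) and Arcones (1994). We need one that holds for complex covariances.

**Lemma 6** *Let $\gamma$ be the standard normal law on $\mathbb R^m$, and let $G\in L^2(\gamma)$ be orthogonal to all polynomials of degree below $r$. For real symmetric $\Xi$ with $\|\Xi\|_F<1$, let $\Psi(\Xi)$ be the mean of $G$ under $N(0,I+\Xi)$. Then $\Psi$ extends holomorphically, and linearly in $G$, to complex symmetric $\Xi$ with $\|\Xi\|_F<1$. Moreover,*

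$$|\Psi(\Xi)|\le2\,\|G\|_{L^2(\gamma)}\,\|\Xi\|_F^{r/2}\qquad\text{when }\|\Xi\|_F\le1/2.$$

**Proof.** For real $\Xi$, the density of $N(0,I+\Xi)$ with respect to $\gamma$ lies in $L^2(\gamma)$. Its inner product with the Hermite generating function $e^{x\cdot u-|x|^2/2}$ is $e^{x^T\Xi x/2}$. So its odd Hermite components vanish, and its component of degree $2j$ is

$$L_j=\frac{\langle\Xi^{\otimes j},\mathbf H_{2j}(u)\rangle}{2^jj!},$$

where $\mathbf H_{2j}$ is the Hermite tensor. This expression is a polynomial in $\Xi$. For complex $\Xi$ too,

$$\|L_j\|_{L^2(\gamma)}^2\le\frac{(2j)!}{4^j(j!)^2}\,\|\Xi\|_F^{2j}\le\|\Xi\|_F^{2j}.$$

The series $\Psi(\Xi)=\sum_{2j\ge r}\int GL_j\,d\gamma$ gives both the extension and the bound. ■

The last lemma is a consequence of a known matrix inequality.

**Lemma 7** *Let $p\ge\max(2,\log d)$, and let all matrices have at most $d$ rows.*

*(i) If the $R_i$ are martingale differences, then $\|\sum_iR_i\|_{(p)}\le e\sqrt p\,\big(\sum_i\|R_i\|_{(p)}^2\big)^{1/2}$.*

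*(ii) Let the $Z_s$ be real martingale differences that are conditionally sub-Gaussian with a fixed constant. For deterministic matrices $A_S$, indexed by sets of $r$ times,*

$$\Big\|\sum_SA_S\prod_{s\in S}Z_s\Big\|_{(p)}\le(Cp)^r\Big(\sum_S\|A_S\|^2\Big)^{1/2}.$$

**Proof.** Let $[R]_p=(E\operatorname{tr}(RR^T)^{p/2})^{1/p}$. If $E[R'|R]=0$, then

$$[R+R']_p^2\le[R]_p^2+(p-1)[R']_p^2$$

(Ricard and Xu 2016; see also Huang et al 2022). Since $\|R\|_{(p)}\le[R]_p\le e\|R\|_{(p)}$, iteration gives (i).

For (ii), write the sum as $\sum_sZ_sR_s$, where $R_s$ collects the sets with largest element $s$. Then $R_s$ is predictable and has degree $r-1$, and $\|Z_sR_s\|_{(p)}\le C\sqrt p\,\|R_s\|_{(p)}$. Apply (i) and induction on $r$. ■
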